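# Control–Estimation Duality for Nonquadratic $H_\infty$ Problems: A Martingale Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** With quadratic costs, full-information $H_\infty$ control and $H_\infty$ filtering are one problem, because the transpose of a linear controller is a filter of the same level. With general convex costs, good controllers can be nonlinear and have no transpose. Yet the Riccati-like equation of Hajar, Ghane and Hassibi still has the form of a filtering equation in conjugate variables. We ask whether the duality survives. For finite, even, superlinear convex costs, we compare the best nonlinear controller with the best nonlinear filter for the transposed plant and the conjugate costs. Their levels agree up to a product of two martingale-transform constants of the costs, whenever these are finite. This factor does not depend on the plant, and no smaller power of it suffices. It equals one for quadratics, and it is dimension-free for sums of $\rho$-th powers of linear forms, $1<\rho<\infty$. Without such a restriction, duality fails in both directions. If the input and disturbance costs are quadratic and the state cost is a maximum of $N$ squared linear forms, the worst ratio is of exact order $\sqrt{\log N}$. It can grow like $n^{1/10}$ in the state dimension $n$.

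## I. Introduction and Related Works

Since Kalman [1], results in linear-quadratic control have come with counterparts in estimation. In $H_\infty$ theory, one Riccati equation solves both the full-information problem and the filtering problem of the transposed plant [2], [3]. Two facts explain this: linear designs are optimal [4], and an operator has the same norm as its adjoint.

Hajar, Ghane and Hassibi [5] extended full-information $H_\infty$ control to strictly convex costs (see [6], [7] for regulation and tracking). Their Riccati-like equation involves only Fenchel conjugates and the matrices $A^\top,B^\top$, which are exactly the data of a filtering problem. This suggests a question: *does the existence of their controller imply the existence of a filter, and conversely?* The classical explanation is unavailable, since nonlinear designs can outperform linear ones for non-Euclidean criteria [8].

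We answer the question as follows.

- **Dimension-free duality.** The two optimal levels agree up to martingale-transform constants of the costs (Theorem 1). For separable costs growing between two powers larger than one, the factor depends only on those powers.
- **Filters from the Riccati-like equation.** For such costs, a convex solution of the equation in [5] certifies a filter, up to this factor (Corollary 2).
- **Sharp failure.** For squared polyhedral state costs with $N$ pairs of facets, and otherwise quadratic costs, either problem can be harder than the other by a factor of order $\sqrt{\log N}$, and by no more (Theorem 2).
- **Optimal exponent.** The factor in Theorem 1 cannot be replaced by a smaller power of itself (Theorem 3).

*Links to other dualities.* Lagrangian duality pairs convex trajectory estimation from a fixed data record with an open-loop control problem [9], [10]. Stochastic dualities represent posteriors or minimum-variance estimates by control problems [11], [12]. These results do not compare worst-case gains of causal nonlinear laws, and we know of no earlier dimension-free comparison beyond Hilbert norms.

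Our method has two antecedents. One is Arveson's distance formula for nests [13], which our sign test extends. The other is the combination of minimax with Burkholder's inequality [14], used for online learning by Foster, Rakhlin and Sridharan [15]. The new step is to reduce causal feasibility to a test that is invariant under transposition.

## II. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$. For $1<\rho<\infty$, put $\rho'=\rho/(\rho-1)$ and $\rho^*=\max(\rho,\rho')$. The Fenchel conjugate of $f$ is $f^*$, and its Bregman divergence is $D_f$.

A **cost** is a finite, even, convex function that is positive away from the origin, with $f(x)/|x|\to0$ as $x\to0$ and $f(x)/|x|\to\infty$ as $|x|\to\infty$. The conjugate of a cost is a cost.

### B. The Nonquadratic Framework and Established Results

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\quad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^d, \tag{1}$$
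with state, input and disturbance costs $q,r,s$. The controller of [5] is built from a convex storage function $p=q+m$, with $m$ convex, that satisfies
$$p^*(\xi)+r^*(B^\top\xi)=m^*(A^\top\xi)+\gamma^2s^*(\gamma^{-2}\xi). \tag{2}$$
Writing $g^*$ for the left side, [5] also requires $g(Ax+\cdot)-\gamma^2s$ to be concave. For quadratic costs, (2) is the Riccati equation shared by the controller and its dual filter.

### C. Martingale Transforms

For a finite, even, convex $f\ge0$ with $f(0)=0$, let $\beta(f)\in[1,\infty]$ be the least $\beta\ge 1$ such that
$$\mathbb E f\Big(\beta^{-1}\sum_{t=0}^J\varepsilon_t\Delta_t\Big)\le\mathbb E f\Big(\sum_{t=0}^J\Delta_t\Big)$$
for all signs $\varepsilon_t$ and all martingale difference sequences on finite probability spaces. We allow $\mathbb E\Delta_0\ne0$. This does not change $\beta$, since the whole sequence can be multiplied by an independent sign. For a power of a norm, $\beta$ is the usual UMD constant [16].

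**Lemma 1.**

1. If $Q\le f\le cQ$ for a quadratic form $Q$ and $c\geq1$, then $\beta(f)\le\sqrt c$.
2. On $\mathbb R$, $\beta(|\cdot|^\rho)\le\rho^*-1$ [14]. On $\mathbb R^N$ with $N\ge2$, $\beta(\|\cdot\|_\infty^\rho)\le C_\rho\log N$ (see [15], [16]).
3. If a scalar cost satisfies
$$\lambda^a\varphi(t)\le\varphi(\lambda t)\le\lambda^b\varphi(t)\quad\text{for all }\lambda\ge1, \tag{3}$$
where $1<a\le b<\infty$, then $\beta(\varphi)\le C(a,b)$.
4. Positive multiples and linear substitutions do not increase $\beta$. Moreover, $\beta(f_1+f_2)\le\max_i\beta(f_i)$, and $\beta(f^*)=\beta(f)$ for every cost $f$.

Items 1, 3 and 4 are proved in Appendix A.

## III. Control and Filtering in the Infinite Horizon with Conjugate Costs

### A. Problem Setting

A causal law may be nonlinear and may use its entire past. It is *time-invariant* if prefixing a zero to its input delays its output by one step.

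**Problem 1 (control at level $\gamma$).** Find a causal time-invariant law $u_k=F_k(w_0,\dots,w_k)$ such that, for all $T$ and $w$,
$$\sum_{k=0}^T\big[q(x_{k+1})+r(u_k)\big]\le\sum_{k=0}^T s(\gamma w_k). \tag{4}$$

**Problem 2 (filtering at level $\gamma$).** For the transposed plant
$$\xi_k=A^\top\xi_{k-1}+\zeta_k,\qquad y_k=B^\top\xi_k+v_k,\qquad\xi_{-1}=0,$$
find a causal time-invariant law $\hat\xi_k=F_k(y_0,\dots,y_k)$ such that, for all $T,\zeta,v$,
$$\sum_{k=0}^T s^*\Big(\frac{\xi_k-\hat\xi_k}{\gamma}\Big)\le\sum_{k=0}^T\big[q^*(\zeta_k)+r^*(v_k)\big]. \tag{5}$$

Let $\gamma_c$ and $\gamma_f$ be the infima of the feasible levels. The specification in [5] has $\gamma^2s(w_k)$ on the right and a terminal cost $p\ge q$. It therefore implies (4) at level one for the cost $\gamma^2s$. The two scalings coincide when $s$ is homogeneous of degree two.

### B. Assumptions

**Assumption 1.** The functions $q,r,s$ are costs in the sense of Section II-A.

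This excludes hard constraints. It requires neither strict convexity nor differentiability away from the origin, and $A,B$ are arbitrary.

## IV. Main Results

### A. Main Theorem

**Theorem 1.** *Let Assumption 1 hold, and suppose that*
$$\kappa:=\beta(s)\max\{\beta(q),\beta(r)\}<\infty .$$
*If either of Problems 1 and 2 is solvable at level $\gamma$, then the other is solvable at level $\kappa\gamma$. In particular,*
$$\kappa^{-1}\gamma_c\le\gamma_f\le\kappa\gamma_c .$$

For quadratic costs $\kappa=1$, which recovers the classical duality. Lemma 1 also gives the following.

**Corollary 1.** *Under Assumption 1, suppose that each of $q,r,s$, or its conjugate, has the form $\sum_i\varphi_i(c_i^\top x)$, where the scalar costs $\varphi_i$ all satisfy (3). Then $\kappa$ is bounded in terms of $a,b$ alone. If every $\varphi_i$ is $|\cdot|^\rho$, then $\kappa\le(\rho^*-1)^2$.*

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose that (2) holds with $p=q+m$, where $m\ge0$ is finite and convex and $m(0)=0$. Then some causal time-invariant filter satisfies, for all $T,\zeta,v$,*
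$$\sum_{k=0}^T\gamma^2s^*\Big(\frac{\xi_k-\hat\xi_k}{\kappa\gamma^2}\Big)\le\sum_{k=0}^T\big[q^*(\zeta_k)+r^*(v_k)\big].$$

**Remark 1.** These are existence results. We do not claim that the resulting filter has a finite-dimensional realization.

### B. Proof of the Main Theorem

We first treat a finite-horizon problem that contains both control and filtering.

A **game** consists of Euclidean spaces $X,Y$, costs $f$ on $X$ and $h$ on $Y$, a linear map $L:X\to Y$, and subspaces
$$X=X_0\supseteq\dots\supseteq X_J,\qquad Y\supseteq Y_0\supseteq\dots\supseteq Y_J=\{0\}.$$
Here $X_t$ represents the disturbances that are invisible before time $t$, and $Y_t$ the effects of decisions taken from time $t$ onward. A **policy** is a map $K:X\to Y_0$ such that
$$w-w'\in X_t\ \Longrightarrow\ K(w)-K(w')\in Y_t\qquad(0\le t\le J). \tag{6}$$
It has level $\gamma$ if $h\big((Lw+K(w))/\gamma\big)\le f(w)$ for all $w$.

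The **transposed game** has the map $L^\top:Y\to X$, the costs $h^*$ on $Y$ and $f^*$ on $X$, and the nests $(Y_{J-t}^\perp)_t$ and $(X_{J-t}^\perp)_t$.

#### 1) A necessary condition

**Lemma 2 (sign test).** *Suppose a policy of level $\gamma$ exists. Then, for all vectors $a_t\in X_t$ and $b_t\in Y_t^\perp$,*
$$\gamma^{-1}\sum_t\langle b_t,La_t\rangle\le\mathbb E f\Big(\sum_t\varepsilon_ta_t\Big)+\mathbb E h^*\Big(\sum_t\varepsilon_tb_t\Big), \tag{7}$$
*where the $\varepsilon_t$ are independent uniform signs.*

*Proof.* Put $w=\sum\varepsilon_ta_t$ and $z=\sum\varepsilon_tb_t$. Flipping $\varepsilon_t$ changes $w$ by an element of $X_t$, so it changes $K(w)$ by an element of $Y_t$. Thus $\langle b_t,K(w)\rangle$ does not depend on $\varepsilon_t$, and $\mathbb E\langle z,K(w)\rangle=0$. The left side of (7) therefore equals $\mathbb E\langle z,(Lw+K(w))/\gamma\rangle$. Fenchel's inequality finishes the proof. ∎

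Condition (7) is the same for a game and its transpose. Transposition only exchanges $a$ with $b$ and reverses the index.

#### 2) A certificate of infeasibility

**Lemma 3.** *Suppose no policy of level $\gamma$ exists. Then there are martingale difference sequences $a_t\in X_t$ and $b_t\in Y_t^\perp$, on a common finite filtered probability space, with*
$$\gamma^{-1}\sum_t\mathbb E\langle b_t,La_t\rangle>\mathbb E f\Big(\sum_ta_t\Big)+\mathbb E h^*\Big(\sum_tb_t\Big). \tag{8}$$

*Proof.* Policies form a vector space, so we may replace $L$ by $L/\gamma$ and take $\gamma=1$.

The sets $\{y\in Y_0:h(Lw+y)\le f(w)\}$ are compact. Each constraint (6) is closed and involves two points. By Tychonoff's theorem, the problem is already infeasible on some finite set $W\subset X$.

Let $\mathcal K$ be the space of maps $W\to Y_0$ obeying (6). By coercivity,
$$\min_{K\in\mathcal K}\ \max_{w\in W}\big[h(Lw+K(w))-f(w)\big]$$
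is attained at some $K_0$, and it is positive. The optimality condition for a maximum of finite convex functions gives a probability distribution on the maximizing points $w$ and subgradients $z(w)\in\partial h(Lw+K_0(w))$ such that
$$\mathbb E\langle z,K(w)\rangle=0\qquad\text{for all }K\in\mathcal K. \tag{9}$$
Fenchel's equality and (9) yield
$$\mathbb E\langle z,Lw\rangle=\mathbb Eh(Lw+K_0(w))+\mathbb Eh^*(z)>\mathbb Ef(w)+\mathbb Eh^*(z). \tag{10}$$

For $t<J$, let $\mathcal F_t$ be generated by the coset $w+X_{t+1}$, and let $\mathcal F_J$ be generated by $w$. Let $a_t$ and $b_t$ be the differences of the martingales $\mathbb E[w\mid\mathcal F_t]$ and $\mathbb E[z\mid\mathcal F_t]$, with $a_0,b_0$ their initial values. For $t\ge1$ the coset $w+X_t$ is $\mathcal F_{t-1}$-measurable, so $a_t\in X_t$. This is trivial for $t=0$.

If $S$ is a coset of $X_{t+1}$ and $y\in Y_t$, then $y\mathbf 1_S$ belongs to $\mathcal K$. Hence (9) gives $\mathbb E[z\mid\mathcal F_t]\in Y_t^\perp$ for $t<J$, and this is trivial for $t=J$. The spaces $Y_t^\perp$ increase, so $b_t\in Y_t^\perp$. Orthogonality of martingale differences now turns (10) into (8). ∎

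#### 3) Transposition

**Proposition 1.** *Let $\beta(f),\beta(h)<\infty$. If a game has a policy of level $\gamma$, then its transpose has a policy of level $\beta(f)\beta(h)\gamma$.*

*Proof.* Both (7) and the product $\beta(f)\beta(h)$ are invariant under transposition. It therefore suffices to show that any game satisfying (7) is solvable at level $\beta(f)\beta(h)\gamma$.

Take martingale differences $a_t\in X_t$ and $b_t\in Y_t^\perp$. At each sample point, apply (7) to $a_t/\beta(f)$ and $b_t/\beta(h)$, and then average over the sample point. For each fixed choice of signs, use the definition of $\beta$. This gives
$$\frac{1}{\beta(f)\beta(h)\gamma}\sum_t\mathbb E\langle b_t,La_t\rangle\le\mathbb Ef\Big(\sum_t a_t\Big)+\mathbb Eh^*\Big(\sum_t b_t\Big).$$
So no certificate (8) exists at that level, and Lemma 3 provides a policy. ∎

#### 4) Identifying the two problems

Fix $T$ and put $J=T+1$. Let $X$ consist of the sequences $(w_k)_{k\le T}$ and $Y$ of the sequences $(x_{k+1},u_k)_{k\le T}$. Take
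$$f=\sum_k s(w_k),\qquad h=\sum_k\big[q(x_{k+1})+r(u_k)\big],$$
so that $\beta(f)\beta(h)\le\kappa$. Let $Lw$ be the response of (1) with $u=0$. Let $X_t$ be the disturbances that vanish before $t$. Let $Y_t$ be the trajectories with $w=0$ whose input vanishes before $t$.

Policies are then exactly the causal controllers. The rescaling $K\mapsto K(\gamma\,\cdot)/\gamma$ turns the level condition into (4).

For the transpose, take $(\zeta,v)\in Y$ and set $\xi_k=A^\top\xi_{k+1}+\zeta_k$, $\xi_{T+1}=0$ and $y_k=B^\top\xi_k+v_k$. Summation by parts along (1) gives
$$\sum_{k=0}^T\big(\zeta_k^\top x_{k+1}+v_k^\top u_k\big)=\sum_{k=0}^T\big(\xi_k^\top w_k+y_k^\top u_k\big).$$
Thus $L^\top(\zeta,v)=\xi$ and $Y_t^\perp=\{y_k=0\text{ for }k\ge t\}$. Also, $X_t^\perp$ consists of the sequences that vanish for $k\ge t$. A transposed policy is therefore a map $-\hat\xi$ in which $\hat\xi_t$ depends only on $y_t,\dots,y_T$. After time reversal, its level condition is (5).

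Proposition 1 now proves the theorem on each finite horizon.

#### 5) Infinite horizon and time invariance

Suppose that one of the two problems is solvable at level $\gamma$ on every finite horizon. A law valid for horizon $T$ is valid for shorter horizons, as one sees by setting later disturbances to zero. Its values up to time $T$ lie in compact convex sets, namely
$$r(u_k)\le\sum_{j\le k}s(\gamma w_j)\qquad\text{or}\qquad s^*(\hat\xi_k/\gamma)\le\sum_{j\le k}r^*(y_j).$$
The second bound comes from taking $\zeta=0$.

In the product of these sets over all times and histories, the laws valid up to horizon $T$ form a decreasing sequence of nonempty compact convex sets. Their intersection $\mathcal S$ is nonempty, compact and convex.

The continuous map $(F_k)\mapsto(F_{k+1}(0,\cdot))$ preserves $\mathcal S$. For control, this uses the fact that $w_0=0$ forces $u_0=0$. The Schauder–Tychonoff theorem gives a fixed point, which is a time-invariant law. This proves Theorem 1. ∎

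#### 6) Proof of Corollary 2

The conjugate of $g(z)=\min_u[r(u)+p(z+Bu)]$ is the left side of (2). Hence
$$g(Ax+w)=\sup_\xi\big[\xi^\top(Ax+w)-m^*(A^\top\xi)-(\gamma^2s)^*(\xi)\big]\le m(x)+\gamma^2s(w).$$
A minimizing input therefore satisfies
$$q(x_{k+1})+r(u_k)+m(x_{k+1})\le m(x_k)+\gamma^2s(w_k).$$
Summing gives (4) at level one for the cost $\gamma^2s$, and Theorem 1 applies. ∎

## V. Discussion on the Limits of Duality

One might hope that the martingale constants are an artifact of the proof. They are not, even when only the state cost is nonquadratic.

### A. Polyhedral State Costs

**Theorem 2.** *Let $r,s$ be positive definite quadratic forms. Let $q(x)=\|Cx\|_\infty^2$, where $C$ is injective and has $N\ge3$ rows.*

*(a) For every $A,B$, each of $\gamma_c,\gamma_f$ is at most $\sqrt{2e\ln N}$ times the other.*

*(b) For every integer $H\ge2$ there are two such problems, with $n=O(H^5)$, $N=3^H+n$, $A$ stable and invertible, and $B$ of full rank, for which respectively*
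$$\gamma_c\le21,\ \ \gamma_f\ge\tfrac12\sqrt H\qquad\text{and}\qquad\gamma_f\le21,\ \ \gamma_c\ge\tfrac12\sqrt H .$$

*Proof of (a).* Put $\rho=2\ln N$ and $\tilde q=\|Cx\|_\rho^2$. Then $q\le\tilde q\le eq$, so replacing $q$ by $\tilde q$ multiplies each level by a number in $[1,\sqrt e]$. We prove that the ratio for $\tilde q$ is at most $\sqrt{\rho-1}$.

Hölder's inequality, applied to the Hessian of $\|\cdot\|_\rho^2$, gives the standard smoothness bound $D_h(y+\eta,y)\le(\rho-1)h(\eta)$ (cf. [17]). Conjugating it gives, for $y\in\partial h^*(z)$,
$$h^*(z+b)\ge h^*(z)+\langle y,b\rangle+\frac{h^*(b)}{\rho-1}.$$
Since $f$ is quadratic, all martingale differences therefore satisfy
$$\sum_t\mathbb Eh^*(b_t)\le(\rho-1)\,\mathbb Eh^*\Big(\sum_t b_t\Big),\qquad\sum_t\mathbb Ef(a_t)=\mathbb Ef\Big(\sum_t a_t\Big). \tag{11}$$

Suppose either game is solvable at level $\gamma$. Using (7) with a single nonzero pair gives $\gamma^{-1}\langle b,La\rangle\le f(a)+h^*(b)$ for $a\in X_t$ and $b\in Y_t^\perp$. Apply this to each pair of martingale differences, with $b$ divided by $\sqrt{\rho-1}$, and use (11). It follows that neither game has a certificate (8) at level $\gamma\sqrt{\rho-1}$. Steps 4 and 5 above finish the proof. ∎

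Part (b) is proved in Appendices B and C.

**Remark 2.** With $\tilde q$ in place of $q$, the examples have strictly convex, differentiable costs. Their data $A,B,q,r,s$ then meet the standing assumptions of [5], although we do not claim that they satisfy (2).

**Remark 3.** If $q$ is any squared norm and $r,s$ are quadratic, John's ellipsoid theorem and Lemma 1 give $\kappa\le\sqrt n$. The worst ratio in this class thus has growth between $n^{1/10}$ and $n^{1/2}$. We have not determined the exponent.

### B. The Dependence on $\kappa$

**Theorem 3.** *There are no constants $C$ and $\theta\in(0,1)$ such that $\gamma_f\le C\kappa^\theta\gamma_c$ for all problems covered by Theorem 1.*

The proof is in Appendix D.

## VI. Applications and Examples

### A. Filters That No Linear Design Can Match

Fix $1<\rho<\infty$ with $\rho\ne2$. Take $A=0$, a surjective $B$, and
$$q(x)=M\|x\|_\rho^\rho,\qquad r(u)=\|u\|_\rho^\rho,\qquad s(w)=\min\{r(u):Bu=w\}.$$
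Cancelling $w_k$ with the cheapest input achieves level one. Since $s^*=r^*(B^\top\cdot)$, Corollary 1 gives a filter of level $(\rho^*-1)^2$ for all $B$ and $M$.

Suppose that linear controllers achieve a level $\Gamma$ for every $M$. As $M\to\infty$, their first gains $u_0=Fw_0$ have a limit point with $BF=-I$. Then $I+FB$ is a projection of $\ell_\rho^d$ onto $\ker B$ of norm at most $1+\Gamma$. By [18], the spaces $\ell_\rho^d$ have subspaces onto which every projection has arbitrarily large norm.

The best linear level is therefore unbounded over this family. The same holds for linear filters, by transposition. So Theorem 1 cannot be obtained by passing through a linear design.

### B. A Huber-Type Design with No Filter at the Same Level

Exact duality can fail even when (2) and the concavity condition both hold. Let $n=d=1$, $B=1$, $\theta=0.01$ and $A=\sqrt2\,\theta$. With $Z(\xi)=\max(|\xi|-1,0)^2$, put
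$$s^*=\xi^2,\qquad m^*=\xi^2/\theta,\qquad r^*=Z+\theta\xi^2,\qquad p^*=(1+\theta)\xi^2-Z.$$
Then (2) holds at $\gamma=1$. Since $g^*=(1+2\theta)\xi^2$, the concavity condition holds as well. The state cost $q=p-m$ is strongly convex, because $p''\ge1/(2+2\theta)>m''$ almost everywhere. In particular, $\gamma_c\le1$.

The measurement $y_0=1$ is produced both by $(\zeta_0,v_0)=(0,1)$ and by $(2,-1)$. We have $r^*(\pm1)=0.01$ and
$$q^*(2)=\sup_\eta\big[p^*(2+\eta)-m^*(\eta)\big]\le\sup_\eta\big[3.04+2.04\eta-98.99\eta^2\big]<3.06 .$$
Thus (5) at $T=0$ requires both $|\hat\xi_0|\le0.1\gamma$ and $|2-\hat\xi_0|\le\sqrt{3.07}\,\gamma$. Hence $\gamma_f>1.07$.

## VII. Conclusion

Control and estimation remain dual, up to a plant-independent factor, for costs with bounded martingale transforms. This holds even where linear designs are arbitrarily poor. For polyhedral costs, either problem can be much harder than the other. It remains to find finite-dimensional realizations of the filters in Corollary 2 and the exact exponent in Remark 3.

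## References

[1] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Eng.*, 1960.

[2] J. C. Doyle, K. Glover, P. P. Khargonekar, B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Autom. Control*, 1989.

[3] B. Hassibi, A. H. Sayed, T. Kailath, *Indefinite-Quadratic Estimation and Control*, SIAM, 1999.

[4] P. P. Khargonekar, K. Poolla, "Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers," *Syst. Control Lett.*, 1986.

[5] J. Hajar, R. Ghane, B. Hassibi, "Beyond quadratic costs: a Bregman divergence approach to $H_\infty$ control," arXiv:2505.00319.

[6] B. Hassibi, J. Hajar, R. Ghane, "Beyond quadratic costs in LQR: Bregman divergence control," arXiv:2505.00317.

[7] J. Hajar, S.-J. Chung, F. Y. Hadaegh, B. Hassibi, "A Bregman divergence approach for tracking of linear systems with convex costs," arXiv:2612.12083.

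[8] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, 1995.

[9] G. C. Goodwin, J. A. De Doná, M. M. Seron, X. W. Zhuo, "Lagrangian duality between constrained estimation and control," *Automatica*, 2005.

[10] R. Bassett, M. Casey, R. J-B Wets, "Log-concave duality in estimation and control," arXiv:1607.02522.

[11] E. Todorov, "General duality between optimal control and estimation," *Proc. IEEE CDC*, 2008.

[12] P. G. Mehta, "Duality theory for filter stability in hidden Markov models," arXiv:2610.15085.

[13] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, 1975.

[14] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, 1984.

[15] D. J. Foster, A. Rakhlin, K. Sridharan, "ZigZag: a new approach to adaptive online learning," arXiv:1704.04010.

[16] T. Hytönen, J. van Neerven, M. Veraar, L. Weis, *Analysis in Banach Spaces I*, Springer, 2016, Ch. 4.

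[17] K. Ball, E. A. Carlen, E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 1994.

[18] F. J. Murray, "On complementary manifolds and projections in spaces $L_p$ and $l_p$," *Trans. Amer. Math. Soc.*, 1937.

[19] D. D. Sleator, R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, 1983.

[20] D. L. Donoho, T. P.-Y. Yu, "Nonlinear pyramid transforms based on median-interpolation," *SIAM J. Math. Anal.*, 2000.

[21] D. L. Donoho, M. Elad, V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, 2006.

## Appendix

### A. Proof of Lemma 1

Fix a filtration and signs. Let $\mathcal T$ be the self-adjoint operator $\sum\Delta_t\mapsto\sum\varepsilon_t\Delta_t$. Item 1 holds because $\mathcal T$ preserves $\mathbb EQ$.

For item 3 we use Marcinkiewicz's argument. Choose $1<a_0<a$ and $b_0>b$. Splitting a scalar variable $V$ at height $t$ and using item 2 gives
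$$\mathbb P(|\mathcal TV|>t)\le C\,\mathbb E\big[|V/t|^{a_0}\mathbf 1_{|V|>t}+|V/t|^{b_0}\mathbf 1_{|V|\le t}\big].$$
Integrate against $\varphi'(t)\,dt\le b\varphi(t)\,dt/t$ and use (3). This yields
$$\mathbb E\varphi(\mathcal TV)\le Cb\Big(\frac1{a-a_0}+\frac1{b_0-b}\Big)\mathbb E\varphi(V).$$
Convexity moves the constant inside $\varphi$.

In item 4, only conjugation needs proof. With $\beta=\beta(f)<\infty$,
$$\mathbb Ef^*(\mathcal Tz/\beta)=\sup_w\mathbb E\big[\langle z,\mathcal Tw/\beta\rangle-f(w)\big]\le\sup_w\mathbb E\big[\langle z,\mathcal Tw/\beta\rangle-f(\mathcal Tw/\beta)\big]\le\mathbb Ef^*(z).$$
So $\beta(f^*)\le\beta(f)$, and $f^{**}=f$ gives equality. ∎

### B. Two Problems on a Tree

The strategies below adapt three known devices: heavy paths [19], median pyramids [20], and recovery in incoherent dictionaries [21].

Let $\Sigma_t=\{1,2,3\}^t$, for $0\le t\le H$, be the levels of a ternary tree. Write $\omega|t$ for the ancestor at level $t$ of a leaf $\omega$. Put $\mu=1/(2H)$. Assign to the nodes unit vectors $\phi_\sigma\in\mathbb R^\ell$ with $|\langle\phi_\sigma,\phi_\tau\rangle|\le\mu$ for $\sigma\ne\tau$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $\ell=O(H^3)$.

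For $z:\Sigma_t\to\mathbb R$, put $\Phi z=\sum_\sigma z(\sigma)\phi_\sigma$. Then, for $\sigma\in\Sigma_t$,
$$\big||\Phi z|^2-\|z\|_2^2\big|\le\mu\|z\|_1^2,\qquad|\langle\phi_\sigma,\Phi z\rangle-z(\sigma)|\le\mu\|z\|_1. \tag{12}$$
Any family of at most $2H+1$ of the vectors has a Gram matrix of norm at most $2$. A uniformly chosen vector from three siblings has variance at least $1-(1+2\mu)/3\ge1/2$.

Given vectors $\lambda_\omega\in(\mathbb R^\ell)^H$, put $\|x\|_\Lambda=\max_\omega|\langle\lambda_\omega,x\rangle|$. For a given order of the $H$ blocks, we define two *window problems*.

- **Control.** Choose $u_t$ from the blocks of $w$ strictly preceding $t$, so that $\|w+u\|_\Lambda^2+|u|^2\le\gamma^2|w|^2$.
- **Filtering.** Let $\zeta=\sum_\omega\alpha(\omega)\lambda_\omega$ and $y=\zeta+v$. Choose $\hat\zeta_t$ from the blocks of $y$ strictly following $t$, so that $|\zeta-\hat\zeta|^2\le\gamma^2(\|\alpha\|_1^2+|v|^2)$.

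**Lemma 4.** *Take $\lambda_\omega=(\phi_{\omega|t})_{t=1}^H$ and the order $H,\dots,1$. Then control is possible at level $12$, while filtering requires $\gamma^2\ge H/2$.*

*Proof.* For filtering, take $\zeta=\lambda_\omega$ with $\omega$ uniform, and $v=0$. Then $\hat\zeta_t$ is a function of $\omega|(t-1)$, so every block has mean squared error at least $1/2$.

For control, let $\sigma\in\Sigma_t$. Set $a(\sigma)=\langle\phi_\sigma,w_t\rangle$ if this number exceeds $|w_t|/\sqrt H$ in modulus. Set $a(\sigma)=0$ otherwise, and at the root. By the Gram bound, the restriction $a_t$ of $a$ to $\Sigma_t$ has at most $2H$ nonzero entries, and
$$\|a_t\|_2^2\le2|w_t|^2,\qquad\mu\|a_t\|_1\le|w_t|/\sqrt H .$$

Let $e(\sigma)$ be the sum of $a^2$ over $\sigma$ and its descendants. Let $\sigma^+$ be the first child of $\sigma$ with the largest $e$. Define
$$u_H=0,\qquad u_t=-\sum_{\sigma\in\Sigma_t}a(\sigma^+)\phi_\sigma\quad(t<H).$$
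Then $u_t$ uses only $w_{t+1},\dots,w_H$, and the Gram bound gives $|u|\le2|w|$.

By (12) and the choice of threshold, $\langle\lambda_\omega,w+u\rangle$ differs by at most $2H^{-1/2}\sum_t|w_t|\le2|w|$ from
$$a(\omega|1)+\sum_{t=1}^{H-1}\big[a(\omega|(t+1))-a((\omega|t)^+)\big].$$
A bracket is nonzero only when the path avoids the child $(\omega|t)^+$. In that case its modulus is at most $\sqrt{2e(\omega|t)}$, and $e$ drops by at least half at that step. At the root, $e\le2|w|^2$. Hence
$$\|w+u\|_\Lambda\le\Big(2+\sqrt2+2\sum_{j\ge0}2^{-j/2}\Big)|w|\le11|w| .$$
Since $11^2+2^2<12^2$, the claim follows. ∎

For the second example, let $P$ subtract from a function on $\Sigma_t$ its mean over each sibling triple. Put $\psi_\sigma=\Phi P\mathbf 1_\sigma$.

**Lemma 5.** *Take $\lambda_\omega=(\psi_{\omega|t})_{t=1}^H$ and the order $1,\dots,H$. Then filtering is possible at level $20$, while control requires $\gamma^2\ge H/2$.*

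*Proof.* For control, take $w=\lambda_\omega$ with $\omega$ uniform. The input $u_t$ is a function of $\omega|(t-1)$, and $\psi$ sums to zero over siblings. So $\mathbb E\langle\lambda_\omega,w+u\rangle=\mathbb E|w|^2$. By Jensen's inequality, $\gamma^2\ge\mathbb E|w|^2\ge H/2$.

For filtering, put $R^2=\|\alpha\|_1^2+|v|^2$. Let $\alpha(\sigma)$ and $\nu(\sigma)$ be the sums of $\alpha$ and $|\alpha|$ over the leaves below $\sigma$. Let $\alpha_t$ be the restriction of $\alpha(\cdot)$ to $\Sigma_t$. Then $\zeta_t=\Phi c_t$, where $c_t=P\alpha_t$ and $\|c_t\|_1\le\frac43\|\alpha\|_1$. Define
$$\|z\|_\mu^2=\|z\|_2^2+\mu\|z\|_1^2,\qquad\text{so that}\qquad|\Phi Pz|\le\tfrac43\|z\|_\mu .$$

*Decoding.* Let $\tilde c_t$ minimize $\mu\|z\|_1^2+|y_t-\Phi z|^2$. Put $\delta_t^2=\mu\|c_t\|_1^2+|v_t|^2$, so that $\sum_t\delta_t^2\le R^2$. Comparison with $z=c_t$ bounds both $\sqrt\mu\,\|\tilde c_t-c_t\|_1$ and $|\Phi(\tilde c_t-c_t)|$ by $2\delta_t$. Then (12) gives $\|\tilde c_t-c_t\|_\mu\le\sqrt{12}\,\delta_t$.

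*Prediction.* For a function $z$ on $\Sigma_{t+1}$, let $\operatorname{med}z$ be the function on $\Sigma_t$ given by the median over children. The map $\operatorname{med}$ is 1-Lipschitz for $\|\cdot\|_\mu$, and
$$\alpha_t=3\operatorname{med}\alpha_{t+1}-3\operatorname{med}c_{t+1}.$$
Set $\hat\zeta_H=0$, and set $\hat\zeta_t=-3\Phi P\operatorname{med}\tilde c_{t+1}$ for $t<H$. Then $|\zeta_H|\le\frac43R$, and for $t<H$,
$$|\zeta_t-\hat\zeta_t|\le4\|\operatorname{med}\alpha_{t+1}\|_\mu+4\sqrt{12}\,\delta_{t+1}.$$

At least two of any three numbers are as large in modulus as their median. Therefore
$$(\operatorname{med}\alpha_{t+1})(\sigma)^2\le\tfrac12\Big[\nu(\sigma)^2-\sum_{\tau\text{ child of }\sigma}\nu(\tau)^2\Big].$$
Summed over the tree, the right side telescopes to at most $R^2/2$. Also $\|\operatorname{med}\alpha_{t+1}\|_1\le R$, so $\sum_t\|\operatorname{med}\alpha_{t+1}\|_\mu^2\le R^2$. Altogether,
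$$|\zeta-\hat\zeta|\le\big(\tfrac43+4+4\sqrt{12}\big)R\le20R .\qquad∎$$

### C. Proof of Theorem 2(b)

We embed either pair of window problems in a time-invariant plant. Relabel the blocks $i=1,\dots,H$ in the given order. Give block $i$ a delay line with cells $x^{i,0},\dots,x^{i,H+1-i}\in\mathbb R^\ell$:
$$x^{i,0}_{k+1}=u_k^i+w_k^{i,0},\qquad x^{i,j}_{k+1}=x_k^{i,j-1}+w_k^{i,j}\quad(j\ge1).$$
Then $n=O(H^2\ell)=O(H^5)$, $A$ is nilpotent, and $B$ is injective.

Let "last" denote the final cells, "act" the cells with $j=1$, and "rest" the cells with $j\ne1$. For small $\epsilon>0$, take
$$q(x)=\max\{\|x^{\rm last}\|_\Lambda,\ \epsilon\|x\|_\infty\}^2,\qquad r(u)=|u|^2,\qquad s(w)=|w^{\rm act}|^2+\epsilon^{-2}|w^{\rm rest}|^2 .$$
Here $N=3^H+n$. In the upper bounds below, signals are extended by zero outside $[0,T]$. The $O(\epsilon)$ terms may depend on $H$ but not on $T$.

*Control.* If $w^{\rm rest}=0$, block $i$ of $x_{k+1}^{\rm last}$ equals
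$$w^{i,1}_{k-H+i}+u^i_{k-H+i-1}.$$
Call these variables window $k$. Different windows are disjoint. Within a window, input $i$ is chosen after exactly the disturbance blocks $1,\dots,i-1$ have arrived.

Exciting only window $H$ shows that $\gamma_c$ is at least the optimal window level. Conversely, run a window law of level $\gamma$ in every window. It produces zero inputs until a nonzero block arrives, so it is consistent with starting at rest. Since $A$ is nilpotent and $|u|\le\gamma|w^{\rm act}|$, the triangle inequality shows that $w^{\rm rest}$ and the term $\epsilon\|x\|_\infty$ add only $O(\epsilon)$ to the level.

*Filtering.* The conjugate costs are
$$4s^*(\xi)=|\xi^{\rm act}|^2+\epsilon^2|\xi^{\rm rest}|^2,\qquad 4r^*(v)=|v|^2,$$
$$4q^*(\zeta)=\min\Big\{(\|\alpha\|_1+\|\eta\|_1)^2:\ \zeta=\sum_\omega\alpha(\omega)\lambda_\omega+\epsilon\eta\Big\},$$
where $\lambda_\omega$ is placed in the last cells. The transposed lines run backward. Block $i$ of $\zeta_k^{\rm last}$ reaches cell 1 at time $k+H-i$ and is measured one step later. It must therefore be estimated when exactly the blocks $i+1,\dots,H$ of its window have been measured.

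Exciting one window shows that $\gamma_f$ is at least the optimal window level. Conversely, run a window filter in every window and estimate $\xi^{\rm rest}$ by zero. Count the response to $\epsilon\eta$ once as measurement noise and once as estimation error. Together with the term $\epsilon|\xi^{\rm rest}|$, this adds $O(\epsilon)$ to the level.

*Invertibility.* Fix a small $\epsilon$ and replace $A$ by $A+\delta I$. As $\delta\to0$, the open-loop maps converge in operator norm, uniformly in $T$.

A controller of level $\gamma$ for either plant has input gain $O(\gamma)$. It therefore has level $\gamma+o(1)(1+\gamma)$ for the other plant. The same holds for filters, by counting the change in $B^\top\xi$ as measurement noise and the change in $\xi$ as error. The upper and lower bounds of Lemmas 4 and 5 thus persist with arbitrarily small loss, which proves (b). ∎

### D. Proof of Theorem 3

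Fix $\rho\ge2$. Repeat Lemma 4 with the $\phi_\sigma$ taken to be distinct coordinate vectors. Measure $w,u$ in $\ell_\rho$, and the measurement noise and filtering error in $\ell_{\rho'}$.

For control, use $a(\sigma)=\langle\phi_\sigma,w_t\rangle$ without thresholding, and let $e$ sum $|a|^\rho$. There is now no approximation error, and the same halving argument gives
$$\|u\|_\rho\le\|w\|_\rho,\qquad\|w+u\|_\Lambda\le\Big(1+2\sum_{j\ge0}2^{-j/\rho}\Big)\|w\|_\rho .$$

For filtering, any estimate is at distance at least $1/2$ from two of the three possible coordinate vectors. Each block therefore contributes at least $\frac23\,2^{-\rho'}\ge\frac16$ to $\mathbb E\|\zeta-\hat\zeta\|_{\rho'}^{\rho'}$.

Use the nilpotent plant of Appendix C with
$$q=\max\{\|x^{\rm last}\|_\Lambda,\ \epsilon\|x\|_\infty\}^\rho,\qquad r=\|u\|_\rho^\rho,\qquad s=\|w^{\rm act}\|_\rho^\rho+\epsilon^{-\rho}\|w^{\rm rest}\|_\rho^\rho .$$
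The conjugates are one common constant times the $\rho'$-th powers of the dual norms. The embedding used only additivity over windows and the triangle inequality, so for small $\epsilon$ it gives
$$\gamma_c\le C_\rho,\qquad\gamma_f\ge(H/6)^{1-1/\rho}.$$
The maximum defining $q$ has $O(H^23^H)$ terms, so Lemma 1 gives $\kappa\le C'_\rho H$. Given $\theta<1$, choose $\rho$ with $1-1/\rho>\theta$ and let $H\to\infty$. ∎
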